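\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\eR}{\mathbb{R}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Db}{\boldsymbol{D}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Lb}{\boldsymbol{L}}
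\newcommand{\Qb}{\boldsymbol{Q}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\title{Exponentially long Majorize-Minimize trajectories\\ in $\ell_2-\ell_0$ image regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorize-Minimize subspace algorithms are known to generate sequences of finite length on smooth $\ell_2-\ell_0$ criteria. We study how large this length can be for least squares denoising of a signal or image with $N$ pixels, when one fixed Geman-McClure, Welsch or Tukey potential is applied to all nearest-neighbor differences and the initial point is within a bounded distance of the data at every pixel. If the criterion is convex for all $N$, the length is polynomial in $N$. For all other values of the parameters, and all large $N$, there is an open set of data and initial points for which the length is at least $e^{cN}$, whatever the gradient-related subspaces. A matching upper bound $e^{CN}$ holds for the Geman-McClure and Tukey potentials. In the same nonconvex range, suitable data on large grids produce local minimizers with \L{}ojasiewicz exponent arbitrarily close to one, so that no power rate of convergence of the iterates holds for all image sizes. The examples are obtained by treating the Taylor coefficients of the criterion as the state of a control system driven by the data.
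\end{abstract}

\section{Introduction}

This paper determines how far the convergence theorem of Chouzenoux, Jezierska, Pesquet and Talbot \cite{CJPT} can be made quantitative. We work with the simplest problem in their class,
\begin{equation}\label{e:F}
\underset{\xb\in\eR^N}{\mathrm{minimize}}\;\;
\Big(F_{\yb}(\xb)=\frac12\|\xb-\yb\|^2+\sum_{s=1}^S\psi(\Vb_s\xb)\Big),
\end{equation}
where $\yb$ is an observed signal or image, the numbers $\Vb_s\xb$ are the differences between neighboring pixels, and $\psi$ is a smooth $\ell_2-\ell_0$ potential. This is the form of the segmentation criterion in \cite{CJPT}. Using the Kurdyka-\L{}ojasiewicz inequality, that article proves that the iterates of the Majorize-Minimize (MM) subspace algorithm of \cite{CIM} converge to a critical point, and that
\begin{equation}\label{e:L}
\cL=\sum_{k=0}^{+\infty}\|\xb_{k+1}-\xb_k\|<+\infty .
\end{equation}

The proof gives no control on $\cL$, or on the \L{}ojasiewicz exponent which governs the convergence rate \cite{AB}, in terms of $N$. There are reasons to hope for good bounds. The interactions in \eqref{e:F} are local and identical, the majorants are uniformly well conditioned, and the data enter only through an affine term. The algorithm converges linearly on strongly convex criteria \cite{CP}. Moreover, the exponent is $1/2$ for piecewise quadratic penalties such as SCAD and MCP \cite{LP}, and for a half-quadratic form of the anisotropic truncated quadratic model \cite[Lemma~7]{DBS}, of which \eqref{e:F} is a smoothed version.

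Lengths of descent trajectories have mostly been studied over large classes of functions. Bounds under convexity or \L{}ojasiewicz-type conditions are given in \cite{BDLM,GBR}. D'Acunto and Kurdyka \cite{DK} bound the gradient curves of a polynomial by a quantity exponential in the dimension. Exponentially winding valleys occur in Nesterov's Chebyshev-Rosenbrock function, whose descent paths were analyzed by Jarre \cite{Jarre}. In discrete local search, chains of gadgets with exponentially growing weights can make every improving path exponentially long \cite{KV}. In these examples, the interactions are designed for the purpose. In \eqref{e:F} they are imposed, and only $\yb$ and $\xb_0$ can be chosen. We know of no earlier superpolynomial lower bound on $\cL$ for this model.

Our results concern the Geman-McClure, Welsch and Tukey potentials, on grids of dimension one or two, with gradient-related subspaces and $\|\xb_0-\yb\|_\infty$ bounded by a constant. They depend on an explicit number $\chi$, such that $F_{\yb}$ is convex for all $N$ if and only if $\chi\le1$. Our main contributions are:
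\begin{itemize}
\item to show that, for every fixed potential with $\chi>1$ and all large $N$, some data and initial points force $\cL\ge e^{cN}$ (Theorem~\ref{t:length});
\item to show that this is sharp in the parameters, since $\cL$ is polynomial in $N$ when $\chi\le 1$, and sharp in the growth order for the Geman-McClure and Tukey potentials, for which $\cL\le e^{CN}$ (Theorem~\ref{t:upper});
\item to construct, for $\chi>1$, every even $p\ge4$ and all large $N$, a local minimizer with exponent exactly $1-1/p$, which is approached at the rate $k^{-1/(p-2)}$ from an open set of initial points (Theorem~\ref{t:rate}).
\end{itemize}
The idea of a valley in which each coordinate is a folded copy of the previous one is Nesterov's. Our task is to produce such a valley from the data alone. The folds come from the inflection point of $\psi$, and the valley is made flat by a controllability argument. In spirit, this argument is related to Turaev's approximation of symplectic maps by compositions of H\'enon-like maps \cite{Turaev}, although here the nonlinearity is fixed and the valley must remain stable.

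Section~\ref{s:class} fixes the criteria and the algorithms, and section~\ref{s:upper} gives the upper bounds. The flat valleys are built in section~\ref{s:constr} and used in section~\ref{s:lower} to prove the lower bounds.

\section{Considered class of criteria and algorithms}\label{s:class}

\subsection{Potentials and convexity threshold}

The pixels form the grid $\{1,\ldots,n\}^d$, with $d\in\{1,2\}$, $n\ge2$ and $N=n^d$. The rows $\Vb_s$ of $\Vb$ are the forward differences along the $S\le dN$ edges of the grid, so that $\|\Vb\|^2=4d\cos^2(\pi/2n)$.

\begin{assumption}\label{a:psi}
For some $\lambda>0$ and $\delta>0$, $\psi$ is the Geman-McClure, Welsch or Tukey potential, given respectively by
\[
\frac{\lambda t^2}{2\delta^2+t^2},\qquad
\lambda\Big(1-e^{-t^2/(2\delta^2)}\Big),\qquad
\lambda\Big(1-\max\Big(1-\frac{t^2}{6\delta^2},0\Big)^3\Big).
\]
\end{assumption}

These functions are even, nonnegative and $C^2$, with $0\le\psi'(t)/t\le\lambda/\delta^2$ and $|\psi''|\le\psi''(0)=\lambda/\delta^2$. They are smooth, except at $\pm\sqrt6\delta$ in the Tukey case. At infinity, $\psi$ tends to $\lambda$ and all its derivatives tend to $0$. We set
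\[
\chi=4d\,\max_{t\in\eR}\big(-\psi''(t)\big).
\]
The formulas in Table~\ref{tab} show that there exist $0<t_0<t_1$ such that
\begin{equation}\label{e:shape}
\psi''(t_0)=0,\quad \psi''(t_1)=-\frac{\chi}{4d},\quad
\psi'''<0\text{ on }[t_0,t_1),\quad \psi''''>0\text{ on }(t_0,t_1).
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Potential & $r$ & $\delta^2\psi''/\lambda$ & $\psi''''$ has the sign of & $r^2$ at $t_0,t_1$ & $\chi\delta^2/(d\lambda)$\\
\hline
Geman-McClure & $\frac{t}{\sqrt2\delta}$ & $\frac{1-3r^2}{(1+r^2)^3}$ & $-5r^4+10r^2-1$ & $\frac13,\ 1$ & $1$\\
Welsch & $\frac t\delta$ & $(1-r^2)e^{-r^2/2}$ & $-r^4+6r^2-3$ & $1,\ 3$ & $8e^{-3/2}$\\
Tukey ($|r|<1$) & $\frac{t}{\sqrt6\delta}$ & $(1-r^2)(1-5r^2)$ & $5r^2-1$ & $\frac15,\ \frac35$ & $\frac{16}5$\\
\hline
\end{tabular}
\caption{Derivatives of the potentials, in terms of a rescaled variable $r$.}\label{tab}
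\end{table}

For every $\xb$, the least eigenvalue of $\nabla^2F_{\yb}(\xb)$ is at least
\begin{equation}\label{e:mod}
1-\chi\cos^2(\pi/2n),
\end{equation}
with equality when all the differences equal $t_1$. Hence $F_{\yb}$ is convex for all $n$ if and only if $\chi\le1$. This is the classical threshold of graduated nonconvexity \cite{BZ}. The parameters used for these potentials in the denoising and segmentation experiments of \cite{CJPT} give values of $\chi$ between $10$ and $84$.

\subsection{Subspace algorithm}

Write $F=F_{\yb}$ and $\gb_k=\nabla F(\xb_k)$. Fix $\mu\ge1$ and an integer $J\ge1$. Let
\[
\Ab(\xb)=\mu\Ib+\sum_{s=1}^S\frac{\psi'(\Vb_s\xb)}{\Vb_s\xb}\,\Vb_s^\top\Vb_s ,
\]
the quotient being extended by continuity. The quadratic function with Hessian $\Ab(\xb)$ which is tangent to $F$ at $\xb$ majorizes $F$ \cite{AIG,CJPT}. Given a matrix of directions $\Db_k$, the algorithm sets $\xb_k^0=\xb_k$, defines $\xb_k^{j+1}$ as the minimizer on $\xb_k+\operatorname{ran}\Db_k$ of the majorant at $\xb_k^j$, and takes $\xb_{k+1}=\xb_k^J$.

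\begin{assumption}\label{a:alg}
\begin{enumerate}
\item There exist $\gamma_0,\gamma_1>0$ such that the first column $\db_k$ of each $\Db_k$ satisfies $\gb_k^\top\db_k\le-\gamma_0\|\gb_k\|^2$ and $\|\db_k\|\le\gamma_1\|\gb_k\|$.
\item\label{a:init} $\|\xb_0-\yb\|_\infty<1+2d\max|\psi'|$.
\end{enumerate}
\end{assumption}

The first condition is that of \cite{CJPT}. It covers the memory gradient algorithm with any memory, as well as the half-quadratic algorithm. The second one is a normalization. It holds for $\xb_0=\yb$, and whenever $\|\nabla F(\xb_0)\|_\infty<1$.

Both assumptions are in force from now on. By the convergence theorem of \cite{CJPT}, they imply that $(\xb_k)$ converges to a critical point and that \eqref{e:L} holds. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\psi,d,\mu,J,\gamma_0,\gamma_1$.

\begin{lemma}\label{l:mm}
Let $\Gamma_k$ be the broken line through $\xb_k^0,\ldots,\xb_k^J$. Then
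\begin{enumerate}
\item\label{l:mm1} $F\le F(\xb_k)$ on $\Gamma_k$;
\item\label{l:mm2} $\Gamma_k$ has length at most $C\|\gb_k\|$, and $\|\nabla F\|\le C\|\gb_k\|$ on its convex hull;
\item\label{l:mm3} $c\|\gb_k\|^2\le F(\xb_k)-F(\xb_{k+1})\le C\|\gb_k\|^2$, and $\|\gb_k\|\le C\|\xb_{k+1}-\xb_k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item \ref{l:mm1} follows from the convexity of the majorants. With $\nu=\mu+4d\lambda/\delta^2$, we have $\Ib\preceq\Ab(\xb)\preceq\nu\Ib$, and $\nabla F$ is $\nu$-Lipschitz. The step $\wb=\xb_k^{j+1}-\xb_k^j$ satisfies $\wb^\top\Ab(\xb_k^j)\wb=-\wb^\top\nabla F(\xb_k^j)$. By induction on $j$, $\|\wb\|\le\|\nabla F(\xb_k^j)\|\le(1+\nu)^j\|\gb_k\|$, which gives \ref{l:mm2}. Minimizing the first majorant along $\db_k$, and then using \ref{l:mm2}, we get
\[
\frac{\gamma_0^2}{2\nu\gamma_1^2}\|\gb_k\|^2\le F(\xb_k)-F(\xb_{k+1})\le C\|\gb_k\|\,\|\xb_{k+1}-\xb_k\|,
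\]
and \ref{l:mm3} follows.
\end{proof}

\section{Upper bounds on the length}\label{s:upper}

We adapt the talweg method of \cite{DK}; see also \cite{BDLM}. Two bounds on the number of nondegenerate solutions of $k$ equations in $k$ real unknowns will be used. For polynomials of degree at most $D$, this number is at most $D^k$ (B\'ezout). For polynomials of degree at most $D$ in the unknowns and in $S$ exponentials of quadratic functions, it is at most $2^{S(S-1)/2}D^k(k(D+2))^S$ (Khovanskii \cite{Kh}).

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:psi} and~\ref{a:alg}, the following hold for every $\yb\in\eR^N$.
\begin{enumerate}
\item\label{t:u1} If $\chi<1$, then $\cL\le C\sqrt N$. If $\chi=1$, then $\cL\le Cn\sqrt N$.
\item\label{t:u2} For every $\chi$, $\cL\le e^{CN}$ for the Geman-McClure and Tukey potentials, and $\cL\le e^{CN^2}$ for the Welsch potential.
\end{enumerate}
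\end{theorem}

\begin{proof}
Let $\underline g(t)=\min\{\|\nabla F(\xb)\|\mid F(\xb)=t\}$. By Lemma~\ref{l:mm}, $\underline g\le C\|\gb_k\|$ on the interval $[F(\xb_{k+1}),F(\xb_k)]$, whose length is at least $c\|\gb_k\|^2$. Therefore
\begin{equation}\label{e:int}
\cL\le C\sum_k\|\gb_k\|\le C\int_{\min F}^{F(\xb_0)}\frac{dt}{\underline g(t)} .
\end{equation}
Assumption~\ref{a:alg}\ref{a:init} gives $F(\xb_0)\le CN$. If $\chi\le1$, then $F$ is strongly convex with the modulus $\alpha$ in \eqref{e:mod}, and $\alpha\ge\max(1-\chi,n^{-2})$. Since $\underline g(t)^2\ge2\alpha(t-\min F)$, we obtain \ref{t:u1}.

For \ref{t:u2}, we first perturb $F$ into $\widetilde F(\xb)=F(\xb)+\frac12\xb^\top\Qb\xb+\bb^\top\xb$, with $\Qb$ symmetric. If $(\Qb,\bb)$ is small enough, the set $\{\widetilde F\le F(\xb_0)\}$ lies in a ball of radius $C\sqrt N$ centered at $\yb$. In the Tukey case, call \emph{branches} the $2^S$ polynomials obtained from $\widetilde F$ by choosing one of the two expressions of $\psi$ on each edge. In the other cases, the only branch is $\widetilde F$. At every point, $\widetilde F$ agrees to second order with a branch. For a branch $G$, consider
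\[
\Theta_G=\{(\xb,\vartheta)\in\eR^{N+1}\mid\nabla G(\xb)\ne\zerob,\ \nabla^2G(\xb)\nabla G(\xb)=\vartheta\nabla G(\xb)\}.
\]
Varying $(\Qb,\bb)$ with $\Qb\xb+\bb$ fixed changes $\nabla^2G(\xb)\nabla G(\xb)$ in an arbitrary direction. By the parametric Sard theorem, for almost every $(\Qb,\bb)$, each $\Theta_G$ is thus a smooth curve defined by regular equations.

By Sard's theorem again, for each pixel $i$ and almost every $a$, the points of $\Theta_G$ with $x_i=a$ are nondegenerate solutions of a square system. For the Tukey potential, this system is polynomial of degree at most $9$. For the Geman-McClure potential, it becomes polynomial of bounded degree when the $S$ quantities $(2\delta^2+(\Vb_s\xb)^2)^{-1}$ are added as unknowns, with their defining equations. In both cases there are at most $K=e^{CN}$ such points. For the Welsch potential, Khovanskii's bound gives $K=e^{CN^2}$. Integrating over $a$ and summing over $i$ and $G$, we find that the $\xb$-components of the curves $\Theta_G$ have total length at most $C2^SN^{3/2}K$ within the ball.

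Almost every level $t$ is regular for all the branches. On such a level set of $\widetilde F$, a minimizer of $\|\nabla\widetilde F\|^2$ is the $\xb$-component of a point of some $\Theta_G$, by the Lagrange multiplier rule. Since $|dG|\le\|\nabla G\|\,\|d\xb\|$ along $\Theta_G$, the integral in \eqref{e:int}, with $\underline g$ computed for $\widetilde F$, is at most $C2^SN^{3/2}K$.

Finally, let $(\Qb,\bb)\to0$. For almost every $t$, $\underline g(t)$ is attained at a regular point of $F$, and $\widetilde F$ takes the value $t$ at points converging to it. Fatou's lemma gives the same bound for $F$.
\end{proof}

\section{Construction of flat valleys}\label{s:constr}

Throughout this section, $\chi>1$. The objects constructed here do not depend on $N$.

\subsection{Centered energies and elimination}

Consider a graph whose pixels have weights $\theta_i$, equal to $1$ unless otherwise stated, and let $G(\xb)=\frac12\sum_i\theta_ix_i^2+\sum_s\psi(\Vb_s\xb)$. Its \emph{centered energy} at a \emph{base configuration} $\xb^*$ is
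\[
P(\zb)=G(\xb^*+\zb)-G(\xb^*)-\nabla G(\xb^*)^\top\zb .
\]
It depends on $\xb^*$ only through the differences $\Vb_s\xb^*$. On the whole grid, $F_{\yb}(\xb)=G(\xb)-\yb^\top\xb+\frac12\|\yb\|^2$. Hence any centered energy, plus any linear term, is realized up to a constant by a choice of $\yb$.

If the Hessian of $P$ at $\zerob$ with respect to some of the variables is positive definite, we may \emph{eliminate} them by local minimization near $\zerob$. All minima in this section are local in this sense. By the implicit function theorem, the minimizer and the resulting \emph{reduced function} are smooth in the remaining variables and in any parameters. Successive eliminations amount to a single one, since a symmetric matrix with positive definite block pivots is positive definite.

\subsection{A degenerate block}

A \emph{block} is a grid $\{1,\ldots,W\}^d$ with $W$ odd. Its \emph{entry} and \emph{exit} are the pixels $1$ and $W$ if $d=1$, and $(1,1)$ and $(W,1)$ if $d=2$.

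\begin{lemma}\label{l:block}
There exist an odd $W\ge3$ and $t_W\in(t_0,t_1)$ such that the centered energy of the block at the ramp $x_i^*=t_W(i_1+\cdots+i_d)$ has the following properties.
\begin{enumerate}
\item\label{l:b1} Its Hessian at $\zerob$ is positive semi-definite. The kernel is spanned by a vector $\vb$ equal to $1$ at the entry and at the exit.
\item Eliminating all pixels but the exit gives $\gamma x^4+O(x^5)$, with $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the block, the largest eigenvalue $\Lambda=4d\cos^2(\pi/2W)$ of $\Vb^\top\Vb$ is simple, and lies at distance at least $cW^{-2}$ from the others. An associated eigenvector is
\begin{equation}\label{e:v}
v_i=\prod_{l=1}^d(-1)^{i_l-1}\sin\frac{\pi(i_l-1/2)}{W}.
\end{equation}
Since $\chi>1$, for large $W$ there is $t_W\in(t_0,t_1)$ with $\psi''(t_W)=-1/\Lambda$, and $t_W$ converges to a point of $(t_0,t_1)$ as $W\to\infty$. The Hessian is $\Hb=\Ib-\Vb^\top\Vb/\Lambda$. As $W$ is odd, $\vb$ is invariant under each reflection $i_l\mapsto W+1-i_l$. This proves \ref{l:b1}, after rescaling $\vb$.

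The reflection in direction $l$ reverses the edges in this direction, so $\sum_s(\Vb_s\vb)^3=0$. Equivalently, $\qb=\sum_s(\Vb_s\vb)^2\Vb_s^\top$ is orthogonal to $\vb$. Substituting $\zb=x\vb+x^2\wb+O(x^3)$ in the energy, we see that the reduced function has no term of order less than four. Its quartic coefficient is
\begin{align*}
\gamma&=\frac{\psi''''(t_W)}{24}\sum_s(\Vb_s\vb)^4+\frac12\min_{\wb}\big(\wb^\top\Hb\wb+\psi'''(t_W)\,\qb^\top\wb\big)\\
&=\frac{\psi''''(t_W)}{24}\sum_s(\Vb_s\vb)^4-\frac{\psi'''(t_W)^2}{8}\,\qb^\top\Hb^\dagger\qb ,
\end{align*}
where $\Hb^\dagger$ is the pseudo-inverse. The constraint that $\wb$ vanish at the exit plays no role here, because a multiple of $\vb$ can be added to $\wb$.

The last expression is homogeneous in $\vb$, so its sign can be computed with the normalization \eqref{e:v}. On the edge from $i$ in direction $l$,
\[
(\Vb_s\vb)^2=4\cos^2\frac{\pi}{2W}\,\sin^2\frac{\pi i_l}{W}\prod_{l'\ne l}\sin^2\frac{\pi(i_{l'}-1/2)}{W}.
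\]
Thus $\sum_s(\Vb_s\vb)^4\ge cW^d$. The right-hand side vanishes for $i_l\in\{0,W\}$, so $\qb$ is a sum of first differences of these expressions at all pixels, including boundary ones. The entries of $\qb$ are therefore $O(W^{-1})$, and those of $\Vb\qb$ and $\Vb^\top\Vb\qb$ are $O(W^{-2})$. Writing $\qb=\Hb\qb+\Vb^\top\Vb\qb/\Lambda$, we obtain
\[
\qb^\top\Hb^\dagger\qb\le2\|\qb\|^2+CW^2\|\Vb^\top\Vb\qb\|^2=O(W^{d-2}).
\]
By \eqref{e:shape}, $\psi''''(t_W)$ has a positive limit. Hence $\gamma>0$ for large $W$.
\end{proof}

We fix $W$, $t_W$, $\vb$ and $\gamma$ as in the statement. For a small \emph{control} $\cb=(\tau,\sigma)\in\eR^2$, let $P_{\cb}$ be the centered energy of the block at
\[
x_i^*=(t_W+\tau)(i_1+\cdots+i_d)+\sigma v_i .
\]
We join the entry to a preceding pixel, with variable $u$, by an edge with base difference $0$. This defines
\[
S_{\cb}(u,x)=\min\{\psi(z_{\rm entry}-u)+P_{\cb}(\zb)\mid z_{\rm exit}=x\}.
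\]
For $\cb=\zerob$, the Hessian of the function being minimized is positive semi-definite in $(u,\zb)$, with kernel spanned by $(1,\vb)$. The elimination is therefore legitimate for small $\cb$, and the quadratic part of $S_{\zerob}$ is $\frac\kappa2(u-x)^2$ with $\kappa>0$. Minimizing over $u$ removes the added edge, so that
\begin{equation}\label{e:S0}
S_{\zerob}(u,x)=\gamma x^4+O(x^5)+\Big(\frac\kappa2+O(|u|+|x|)\Big)\big(u-\varphi_0(x)\big)^2,
\end{equation}
where $\varphi_0(x)=x+bx^2+O(x^3)$ for some $b\in\eR$.

\subsection{Control of the Taylor coefficients}

Let $f(u)=f_2u^2+f_3u^3+\cdots$ be the reduced function of a graph at one of its pixels. Attaching a block to this pixel replaces $f$ by
\[
(\cT_{\cb}f)(x)=\min_u\big(f(u)+S_{\cb}(u,x)\big).
\]
We denote the minimizer by $u=\varphi(x)$. We only allow $(\cb,f_2)$ in a fixed open neighborhood of the origin, on which the numerator and denominator of
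\begin{equation}\label{e:lever}
\varphi'(0)=\frac{-\partial_{ux}S_{\cb}(0,0)}{\partial_{uu}S_{\cb}(0,0)+2f_2}
\end{equation}
are positive. By the envelope theorem,
\begin{equation}\label{e:env}
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\cT_{\cb}(f+\epsilon\dot f)=\dot f\circ\varphi .
\end{equation}
In particular, the Taylor polynomial of order $j$ of $\cT_{\cb}f$ depends only on $\cb$ and on that of $f$. Let $\cP_j=\operatorname{span}(x^2,\ldots,x^j)$. The maps
\[
\Phi_{\cb}(\ell,f)=\big(\ell+\ln\varphi'(0),\ \cT_{\cb}f \bmod x^{j+1}\big)
\]
define a smooth control system on $\eR\times\cP_j$, which we call the system \emph{of order $j$}. The variable $\ell$ records the logarithm of the ratio between small displacements at the two ends of a chain of blocks. A \emph{word} is a finite sequence of controls, each of which is allowed at the state where it is applied.

Suppose that $f_2=0$, and let $h=\cT_{\zerob}f$. Substituting $u=x+\omega x^2+O(x^3)$ in \eqref{e:S0} and minimizing the coefficient of $x^4$ over $\omega$ gives
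\begin{equation}\label{e:low}
\begin{gathered}
\varphi(x)=x+\omega x^2+O(x^3),\qquad \omega=b-3f_3/\kappa,\\
h_2=0,\qquad h_3=f_3,\qquad h_4-f_4=\gamma+\frac\kappa2(b^2-\omega^2).
\end{gathered}
\end{equation}

\begin{lemma}\label{l:fix}
There is a formal series $E=\sum_{j\ge3}E_jx^j$ such that $\cT_{\zerob}E=E$ and $\omega=b-3E_3/\kappa\neq0$.
\end{lemma}

\begin{proof}
Since $\gamma>0$, we can choose $E_3$ so that $\omega=(b^2+2\gamma/\kappa)^{1/2}>0$. Then $\cT_{\zerob}E-E=O(x^5)$ by \eqref{e:low}. For $j\ge4$, the derivative of $\cT_{\zerob}E-E$ with respect to $E_j$ is $\varphi(x)^j-x^j=j\omega x^{j+1}+O(x^{j+2})$. Hence $E_j$ can be chosen to cancel the coefficient of order $j+1$, without changing the lower ones.
\end{proof}

\begin{lemma}\label{l:loc}
Let $j\ge3$ and $Z=(\ell,f)\in\eR\times\cP_j$. Assume either that $j=3$ and $f_2=0$, or that $f=E\bmod x^{j+1}$. Then, for all $Z'$ and $Z''$ near $Z$, there is a word of fixed length steering $Z'$ to $Z''$. It depends smoothly on $(Z',Z'')$, and vanishes at $(Z,Z)$.
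\end{lemma}

\begin{proof}
The state $Z$ is a fixed point of $\Phi_{\zerob}$, and we check the Kalman rank condition there. Let $\Lb$ be the derivative of $\Phi_{\zerob}$ at $Z$. Let $Y$ be the span of $\partial_\tau\Phi_{\cb}(Z)$ and $\partial_\sigma\Phi_{\cb}(Z)$ at $\cb=\zerob$. By \eqref{e:lever} and \eqref{e:env},
\[
(\Lb-\Ib)(\dot\ell,\dot f)=\big(-2\dot f_2/\kappa,\ \dot f\circ\varphi-\dot f\big).
\]
This map is nilpotent. If $j\ge4$, its range contains $(0,x^i)$ for $4\le i\le j$, because $\omega\ne0$. We compute three more vectors modulo these, in the coordinates $(\ell,f_2,f_3)$.

First, $(\Lb-\Ib)(0,x^2)=(-2/\kappa,\,0,\,2\omega)$.

Second, $\partial_\tau P_{\cb}(\zb)=\frac12\psi'''(t_W)\|\Vb\zb\|^2+O(\|\zb\|^3)$, and the minimizing $\zb$ is $x\vb+O(x^2)$. The second coordinate of $\partial_\tau\Phi_{\cb}(Z)$ is therefore $\frac12\psi'''(t_W)\|\Vb\vb\|^2\neq0$.

Third, $\sigma$ translates the base configuration of $(u,\zb)$ along the kernel vector $(1,\vb)$. The derivative of the centered energy with respect to $\sigma$ is then its derivative along this vector, and $\partial_\sigma S_{\cb}=(\partial_u+\partial_x)S_{\zerob}$. Differentiating the identity $\varphi_0'(x)=-(\partial_{ux}S_{\zerob}/\partial_{uu}S_{\zerob})(\varphi_0(x),x)$ at $0$ and comparing with \eqref{e:lever} gives $\partial_\sigma\ln\varphi'(0)=\varphi_0''(0)=2b$. At $(\varphi(x),x)$, we have $\partial_uS_{\zerob}=-f'(\varphi(x))$ and $\partial_xS_{\zerob}=h'(x)$. By \eqref{e:low},
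\[
\partial_\sigma\cT_{\cb}f=h'-f'\circ\varphi
=\big(4(h_4-f_4)-6f_3\omega\big)x^3+O(x^4)=(4\gamma+6bf_3)x^3+O(x^4).
\]
Thus $\partial_\sigma\Phi_{\cb}(Z)=(2b,\,0,\,4\gamma+6bf_3)$.

The three vectors are independent, since
\[
\det\begin{pmatrix}2b&4\gamma+6bf_3\\-2/\kappa&2\omega\end{pmatrix}=4b^2+\frac{8\gamma}{\kappa}>0 .
\]
So $Y+\operatorname{ran}(\Lb-\Ib)$ is the whole space. Iterating this identity and using nilpotency, we find that $Y+\Lb Y+\cdots+\Lb^{j-1}Y$ is the whole space. The final state therefore has a surjective derivative with respect to a word of length $j$, and the implicit function theorem concludes the proof.
\end{proof}

\begin{proposition}\label{p:glob}
For every $j\ge3$, any state of $\eR\times\cP_j$ with $f_2=0$ can be steered to any other such state.
\end{proposition}

\begin{proof}
For $j=3$, mutual reachability is an equivalence relation on the plane $\{f_2=0\}$. Its classes are open by Lemma~\ref{l:loc}, so there is only one.

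Assume the result at order $j$, and consider the system of order $j+1$. By \eqref{e:env}, a word acts on the top coefficient $f_{j+1}$ by an affine map with positive slope. This map depends continuously on the word and on the lower coefficients. At order $j$, choose a word from the initial state to $(0,E)$, and a word from $(0,E)$ to the target. It remains to steer $(0,E+\alpha x^{j+1})$ to $(0,E+\alpha'x^{j+1})$ at order $j+1$, for arbitrary $\alpha,\alpha'\in\eR$.

For small $\epsilon$, Lemma~\ref{l:loc} gives words of order $j$ from $(0,E)$ to $(0,E+\epsilon x^j)$ and back. Their actions on the top coefficient tend to the identity as $\epsilon\to0$. Insert $K$ zero controls between them. By \eqref{e:env}, each of these leaves $(0,E+\epsilon x^j)$ fixed at order $j$, and adds to the top coefficient a smooth quantity $D(\epsilon)$, with $D(0)=0$ and $D'(0)=j\omega\ne0$.

Take $\epsilon=t/K$, with $t$ in a compact interval. The final value of $f_{j+1}-E_{j+1}$ is continuous in $t$, and tends to $\alpha+j\omega t$ as $K\to\infty$. If the interval and then $K$ are large enough, it equals $\alpha'$ for some $t$, by the intermediate value theorem.
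\end{proof}

\subsection{Folding stages}

A \emph{stage} consists of an input pixel, $B$ blocks and an output pixel. Edges join the input to the first entry, each exit to the next entry, and the last exit to the output. The input and output have weights $\theta_\In,\theta_\Out\in\{\frac12,1\}$. We denote by $\xi$ the centered variable of the last exit, and set $\beta=-\psi'''(t_0)/2>0$.

\begin{proposition}\label{p:stage}
Let $p\ge3$, and let $r^0\in\cP_p$ have no quadratic term. For every large enough $B$, the stage has base configurations, depending smoothly on $(\eta,r)\in\eR\times\cP_p$ near $(0,r^0)$, with the following properties.
\begin{enumerate}
\item\label{p:s1} All the variables other than $\xi$ can be eliminated, and the reduced function is $r(\xi)+O(\xi^{p+1})$.
\item\label{p:s2} The minimizer $\zetab(\xi)$ satisfies
\[
\zeta_\In(\xi)=\frac{\beta}{\theta_\In}\Big(\frac{\xi^2}4-\eta\xi\Big)+O_3,\qquad
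\zeta_\Out(\xi)=\frac{\beta}{\theta_\Out}\,\xi^2+O_3,
\]
where $O_i$ denotes a smooth function which is $O((|\xi|+|\eta|)^i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By adding constants to the blocks, we can prescribe the base differences on all the joining edges. We take $0$ between blocks. We place the input $t_0+\eta$ above the first entry, and the output $t_0$ above the last exit. The first block has control $\zerob$.

For $\eta=0$, the two end edges do not contribute to the Hessian, since $\psi''(t_0)=0$. For small $\eta$, we can thus eliminate the input and all of the first block except its exit. This gives a function $f^\eta$, with $f^0_2=0$. Eliminating the output contributes a function $f^\Out(\xi)$, with $f_2^\Out=0$.

We choose the controls of the other blocks so as to steer $(0,f^\eta)$ to $(-\ln2,\,r-f^\Out)$ at order $p$. Proposition~\ref{p:glob} gives a word from $(0,f^0)$ to $(0,E)$, and a word from $(0,E)$ to $(-\ln2,\,r^0-f^\Out)$. The second can be lengthened at will by initial zero controls. By \eqref{e:env}, both define local diffeomorphisms of the state space. Inserting between them the word of Lemma~\ref{l:loc} at $(0,E)$, we reach the required target exactly, with smooth dependence on $(\eta,r)$. This proves \ref{p:s1}.

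Since the final value of $\ell$ is $-\ln2$, the first exit has the value $\xi/2+O_2$. By Lemma~\ref{l:block}\ref{l:b1}, the first entry has a value $u=\xi/2+O_2$ as well. The input is determined by
\[
\theta_\In\zeta_\In+\psi'(t_0+\eta+\zeta_\In-u)-\psi'(t_0+\eta)=0 .
\]
As $\psi'(t_0+t)=\psi'(t_0)-\beta t^2+O(t^3)$, we get $\zeta_\In=O_2$, and then $\theta_\In\zeta_\In=\beta(u^2-2\eta u)+O_3$. The same computation with $(\xi,0)$ in place of $(u,\eta)$ gives $\zeta_\Out$.
\end{proof}

A \emph{chain} is a sequence of stages in which each output is identified with the next input.

\begin{lemma}\label{l:layout}
Let $B\ge3$ be odd. For large $n$, the grid contains a chain of at least $cN$ stages as an induced subgraph, where $c$ depends on $B$ and $W$.
\end{lemma}

\begin{proof}
This is clear for $d=1$. For $d=2$, draw a stage along a straight segment of length $BW+1$ which carries its input, its output, and all entries and exits. Let the blocks extend alternately on the two sides of the segment. Two consecutive blocks are then adjacent only through their joining edge.

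Arrange the segments in a snake, made of horizontal rows of at least two segments joined at alternate ends by single vertical segments. At each turn, put the two nearest blocks on the outer side. This is consistent on the vertical segments because $B$ is odd.

We check that no extra edge appears. Stages with disjoint segments are too far apart. Two consecutive collinear stages are separated by the column of their common pixel. At a turn, choose coordinates in which the two segments leave the origin along the positive axes. Apart from the origin, one stage lies in $\{i_1-i_2\ge1\}$ and the other in $\{i_1-i_2\le-1\}$, and no edge joins these sets.
\end{proof}

\section{Lower bound results}\label{s:lower}

\subsection{Length theorem}

\begin{theorem}\label{t:length}
Suppose that Assumption~\ref{a:psi} holds and that $\chi>1$. There exists $c>0$, depending only on $\psi$ and $d$, such that for all large $n$ there is a nonempty open set of pairs $(\yb,\xb_0)$, satisfying Assumption~\ref{a:alg}\ref{a:init}, with the following property. Every continuous path in $\{F_{\yb}\le F_{\yb}(\xb_0)\}$ from $\xb_0$ to a critical point of $F_{\yb}$ has length at least $e^{2cN}$.

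Consequently, for fixed $\mu,J,\gamma_0,\gamma_1$ and all large $n$, every MM subspace sequence which satisfies Assumption~\ref{a:alg} and starts from such a pair has $\cL\ge e^{cN}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the criterion.}
Apply Proposition~\ref{p:stage} with $p=80$ and $r=r^0=0$ to the weights $(1,\frac12)$, $(\frac12,\frac12)$ and $(\frac12,1)$, with a common odd $B$. By Lemma~\ref{l:layout}, the grid contains a chain of $2m+1$ stages, with $m\ge cN$. We use the first type for the first stage, the third type for the last one, and the second type in between. Every pixel then has total weight one. Set
\[
a=2^{-m/2},\qquad \eta=-a/2,\qquad \rho=a^{26}.
\]
In what follows, $m$ is large and the constants do not depend on it.

Let $\zb^j$ be the centered variables of stage $j$. Write $\zb^j=\zetab^j(\xi_j)+\eb_j$, where $\eb_j$ vanishes at the last exit, and set $X_j=\xi_j/a$. By Proposition~\ref{p:stage}\ref{p:s1}, the centered energy of the stage is $R_j(\xi_j)+Q_j(\xi_j,\eb_j)$, where, in a fixed neighborhood of the origin,
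\begin{equation}\label{e:est}
\begin{gathered}
|R_j(\xi)|\le C|\xi|^{81},\qquad |R_j'(\xi)|\le C|\xi|^{80},\\
Q_j(\xi,\eb)\ge c\|\eb\|^2,\qquad \eb^\top\nabla_{\eb}Q_j(\xi,\eb)\ge c\|\eb\|^2,\qquad|\partial_\xi Q_j(\xi,\eb)|\le C\|\eb\|^2 .
\end{gathered}
\end{equation}
A shared pixel has a base value in each of its two stages, and these need not be equal. We add constants to the base configurations of the successive stages so that its two centered variables are related by
\begin{equation}\label{e:glue}
z_\In^{j+1}=z_\Out^j-\tfrac{63}{128}\beta a^2 .
\end{equation}

On the pixels outside the chain, let $y_i=M$, and let $\eb_0$ be the vector of the values $x_i-M$. The terms of $F_{\yb}$ involving only these pixels form a function $Q_0$ with $Q_0(\eb_0)\ge\frac12\|\eb_0\|^2$ and $\eb_0^\top\nabla Q_0(\eb_0)\ge0$. On the chain, we choose $\yb$, independently of $M$, so that $F_{\yb}$ is the sum of a constant, of
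\[
\widehat F=-\rho^2\xi_1+\sum_{j=1}^{2m+1}\big(R_j(\xi_j)+Q_j(\xi_j,\eb_j)\big)+Q_0(\eb_0),
\]
and of the potentials on the edges leaving the chain.

\emph{Step 2: the tube.}
Let $\eb=(\eb_0,\ldots,\eb_{2m+1})$, and consider the compact set
\[
\cK=\{\xb\mid -0.6\le X_1\le0.5,\ \ |X_j|\le0.9\text{ for }j\ge2,\ \ \|\eb\|\le\rho\}.
\]
At the shared pixels, Proposition~\ref{p:stage}\ref{p:s2} reads
\begin{equation}\label{e:ends}
\zeta_\In^{j+1}=\frac{\beta a^2}2\big((X_{j+1}+1)^2-1+O(a)\big),\qquad
\zeta_\Out^j=\frac{\beta a^2}2\big(4X_j^2+O(a)\big),
\end{equation}
where the $O(a)$ terms also have derivatives $O(a)$ with respect to $X_{j+1}$ and $X_j$. With \eqref{e:glue}, this shows that on $\cK$
\begin{equation}\label{e:U}
X_{j+1}=U(X_j)+O(a),\qquad U(X)=\sqrt{4X^2+1/64}-1 .
\end{equation}
The map $U$ is $2$-Lipschitz, and
\begin{equation}\label{e:horse}
U([-0.9,0.9])\subset[-0.875,0.81],\qquad U(U(0))>\tfrac34,\qquad U(U(\pm\tfrac12))<-\tfrac34 .
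\end{equation}
In particular, the constraints $|X_j|\le0.9$ are never active on $\cK$.

We define $\xb_0\in\cK$ by $\eb=\zerob$ and $X_1=-0.55$. The values $X_2,X_3,\ldots$ are obtained successively from \eqref{e:glue} and \eqref{e:ends}, by the intermediate value theorem on $[-0.9,0.9]$. By \eqref{e:est}, $\widehat F(\xb_0)\le0.55\rho^2a+Cma^{81}$, whereas on $\cK$
\[
\widehat F\ge0.6\rho^2a-Cma^{81}\ \text{ if }X_1=-0.6,\qquad
\widehat F\ge(c-0.5a)\rho^2-Cma^{81}\ \text{ if }\|\eb\|=\rho .
\]
Since $\rho^2a=a^{53}$, we have $\widehat F>\widehat F(\xb_0)$ on these two faces.

\emph{Step 3: the tube contains no critical point.}
At $\xb\in\cK$, define a direction $\dot\xb$ by
\[
\dot\eb_0=\eb_0,\qquad \dot\zb^j=(\zetab^j)'(\xi_j)\,\dot\xi_j+\eb_j,\qquad\dot\xi_1=-\rho ,
\]
where $\dot\xi_2,\dot\xi_3,\ldots$ are determined by the conditions $\dot z_\In^{j+1}=\dot z^j_\Out$. By \eqref{e:ends},
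\[
(\zeta_\In^{j+1})'\ge0.1\beta a-O(a^2),\qquad|(\zeta_\Out^j)'|\le3.6\beta a+O(a^2).
\]
Hence $|\dot\xi_{j+1}|\le64|\dot\xi_j|+C\rho/a$. Since $64^{2m}=a^{-24}$, it follows that $|\dot\xi_j|\le C\rho a^{-25}=Ca$ for all $j$. Along $\dot\xb$, the derivative of $\xi_j$ is $\dot\xi_j$ and that of $\eb_j$ is $\eb_j$. So \eqref{e:est} gives
\[
\nabla\widehat F(\xb)^\top\dot\xb\ \ge\ \rho^3+\sum_{j=1}^{2m+1}\big((c-Ca)\|\eb_j\|^2-Ca^{81}\big)\ \ge\ a^{78}-Cma^{81}>0 .
\]

In the variables $(\zb^j)_j$ and $\eb_0$, the set $\cK$ does not depend on $M$. As $M\to\infty$, the potentials on the edges leaving the chain tend to constants in $C^1(\cK)$. The strict inequalities of Steps 2 and 3 hold on compact sets, so they persist for $F_{\yb}$ when $M$ is large. They also persist in a neighborhood of $(\yb,\xb_0)$. We shrink this neighborhood so that, at $\xb_0$, no constraint of $\cK$ is active, $X_1<-\frac12$, and $\|\nabla F_{\yb}\|_\infty<1$. The last requirement can be met because $\|\nabla\widehat F(\xb_0)\|_\infty=O(a)$, and it implies Assumption~\ref{a:alg}\ref{a:init}.

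\emph{Step 4: counting oscillations.}
Consider a path as in the statement. By Step 3, it leaves $\cK$. Stop it when a constraint of $\cK$ first becomes active. By Step 2, this constraint is $X_1=\frac12$.

Call a time interval a \emph{crossing} of $X_j$ if $X_j$ takes the values $-\frac12$ and $\frac12$ at its ends, in either order. The stopped path contains a crossing of $X_1$. During a crossing, $X_j$ vanishes at some time. By \eqref{e:U} and \eqref{e:horse}, $X_{j+2}$ is greater than $\frac12$ at this time, and less than $-\frac12$ at both ends. Each crossing of $X_j$ thus contains two crossings of $X_{j+2}$ with disjoint interiors. It follows that $X_{2m+1}$ has $2^m$ such crossings. During each of them, the last exit of the last stage moves by $a$. The length of the path is therefore at least $2^ma=2^{m/2}$, which proves the first assertion.

By Lemma~\ref{l:mm} and the convergence theorem of \cite{CJPT}, the broken lines $\Gamma_k$, together with the limit of the iterates, form such a path. Its length is at most $C\cL$, which proves the second assertion.
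\end{proof}

\subsection{Rate theorem}

The \emph{\L{}ojasiewicz exponent} of $F$ at a critical point $\xb^*$ is the infimum of the numbers $\theta$ such that $\|\nabla F\|\ge c|F-F(\xb^*)|^\theta$ near $\xb^*$, for some $c>0$. In this subsection, constants may depend on the instance, and $\asymp$ denotes equality up to positive constant factors.

\begin{theorem}\label{t:rate}
Suppose that Assumption~\ref{a:psi} holds and that $\chi>1$. Let $p\ge4$ be even. For all large $n$, there exist $\yb$ and a strict local minimizer $\xb^*$ of $F_{\yb}$ with \L{}ojasiewicz exponent $1-1/p$. Moreover, for fixed $\mu,J,\gamma_0,\gamma_1$, there is a nonempty open set of initial points satisfying Assumption~\ref{a:alg}\ref{a:init}, from which every MM subspace sequence satisfying Assumption~\ref{a:alg} obeys
\[
\|\xb_k-\xb^*\|\asymp k^{-1/(p-2)},\qquad F_{\yb}(\xb_k)-F_{\yb}(\xb^*)\asymp k^{-p/(p-2)}\qquad(k\to\infty).
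\]
\end{theorem}

\begin{proof}
Place in the grid one stage of Proposition~\ref{p:stage}, with weights $(1,1)$, $\eta=0$ and $r$ near $r^0=\xi^p$. Extend its base configuration to $\xb^*\in\eR^N$ by the value $M$, and choose $\yb$ so that $\xb^*$ is critical. As $M\to\infty$, the centered potentials on the edges leaving the stage tend to zero with all their derivatives. For large $M$, all the variables of the grid except $\xi$ can therefore be eliminated. The map sending $r$ to the Taylor polynomial of order $p$ of the reduced function tends to the identity in $C^1$. By the inverse function theorem, we can fix $M$ and $r$ so that the reduced function is $\xi^p+O(\xi^{p+1})$.

By the Morse lemma with a parameter, there are smooth local coordinates $(u,\wb)\in\eR\times\eR^{N-1}$, centered at $\xb^*$, in which
\[
F-F(\xb^*)=u^p+\|\wb\|^2 .
\]
Then $\|\nabla F\|\asymp|u|^{p-1}+\|\wb\|$, so the exponent is $1-1/p$. By Lemma~\ref{l:mm}\ref{l:mm1}, a sequence started close to $\xb^*$ stays close to it, and hence converges to it.

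We claim that, for a large constant $K$, the region $\{u\ne0,\ \|\wb\|\le K|u|^{p-1}\}$ is invariant in a small enough neighborhood of $\xb^*$. If $\xb_k$ lies in this region, then $|u_{k+1}-u_k|\le C\|\gb_k\|\le C(1+K)|u_k|^{p-1}$. So $u_{k+1}/u_k$ is as close to $1$ as we wish. With constants independent of $K$, Lemma~\ref{l:mm}\ref{l:mm3} and Young's inequality give
\[
\|\wb_{k+1}\|^2\le\|\wb_k\|^2-c\|\gb_k\|^2+C|u_k|^{p-1}\|\gb_k\|\le(1-c')\|\wb_k\|^2+C'u_k^{2p-2},
\]
where $c'\in(0,1)$. If $K^2\ge2C'/c'$, the right-hand side is at most $(1-c'/2)K^2u_k^{2p-2}\le K^2u_{k+1}^{2p-2}$. This proves the claim.

Start in the interior of this region, and let $\Delta_k=F(\xb_k)-F(\xb^*)$. Then
\[
\Delta_k\asymp u_k^p\asymp\|\xb_k-\xb^*\|^p,\qquad \Delta_k-\Delta_{k+1}\asymp\|\gb_k\|^2\asymp\Delta_k^{2-2/p}.
\]
The increments of $\Delta_k^{-(p-2)/p}$ are therefore bounded above and below by positive constants, which gives both rates.
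\end{proof}

\begin{remark}
Theorems~\ref{t:length} and~\ref{t:rate} are worst-case statements, and the constants are not explicit. The data have a large dynamic range, and the initial point is chosen together with them: no lower bound is claimed for $\xb_0=\yb$. In Theorem~\ref{t:length}, the oscillations and the gradient along the tube are exponentially small. The theorem thus concerns the full trajectory, and not the time needed to satisfy a fixed tolerance on $\|\gb_k\|$. Finally, the hyperbolic tangent potential of \cite{CJPT} is not covered, because it does not satisfy the condition on $\psi''''$ in \eqref{e:shape}.
\end{remark}

\section{Conclusion}

For the denoising criterion \eqref{e:F} with a Geman-McClure, Welsch or Tukey potential, the finite length property of MM subspace algorithms can be improved to a polynomial bound exactly when the criterion is convex for all image sizes. Beyond this threshold, the worst-case length is $e^{\Theta(N)}$ for the Geman-McClure and Tukey potentials. For the Welsch potential it lies between $e^{cN}$ and $e^{CN^2}$, and we have not closed this gap. The lower bound comes from the shape of a sublevel set, so it cannot be avoided by adding memory or by enlarging the subspaces. In the same range of parameters, neither the \L{}ojasiewicz exponent nor the power rate of the iterates admits a nontrivial bound independent of the image size.

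\end{document}
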